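# A short proof of the cost bound for multilevel Markov chain Monte Carlo with level-dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Vanmechelen, Lombaert and Samaey on multilevel Markov chain Monte Carlo (MCMC) with high-resolution observations. We prove both the bound on the $\varepsilon$-cost and the bias and variance rates that enter it. The two rates follow from one $L^2$ estimate for the likelihood under the prior. The random field is handled without bounds on individual eigenfunctions, which also avoids an incorrect lemma in the original analysis. Several hypotheses become unnecessary, and the cost bound improves by a factor $|\log\varepsilon|$ in two of its three regimes.

**Key words.** multilevel MCMC, Bayesian inversion, complexity, Karhunen–Loève expansion

## 1. Introduction

In a Bayesian inverse problem, a parameter $\vartheta\in\mathbb R^{\mathbb N}$ is inferred from finitely many noisy measurements
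$$u^{\rm obs}=F(\vartheta)+\eta .$$
Here $\vartheta$ describes the stiffness of an elastic body, and evaluating $F$ requires solving a partial differential equation (PDE). Weighting the prior $\rho_0$ by the likelihood gives the posterior $\rho$. The goal is the posterior mean $\mathbb E_\rho[Q]$ of a quantity of interest.

Sampling $\rho$ by MCMC costs one PDE solve per step. Multilevel Monte Carlo methods [8] move most of these solves to coarse grids. Dodwell et al. [5] constructed a multilevel Metropolis–Hastings algorithm and bounded its cost, and variants are analysed in [4, 11]. Vanmechelen, Lombaert and Samaey [18] also let the data depend on the level. Their main result [18, Theorem 4.6 with Propositions 4.7 and 4.8] is that the cost bound of [5] persists, with explicit rates, for Lipschitz transformations of Gaussian fields of finite smoothness.

The contribution of this paper is a direct proof of that result, which uses no lemma of [5] or [18]. It rests on three observations.

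1. One interpolation inequality bounds the entire tail of the Karhunen–Loève (KL) expansion.
2. The likelihood is bounded by one and is Lipschitz in the residual. Bias and variance are therefore both controlled by its $L^2$ error under the prior.
3. The triangle inequality in $L^2$ sums the errors of the levels, whatever their dependence.

Section 2 describes the model. Section 3 defines the estimator and compares our argument with earlier ones. Section 4 contains the proofs.

## 2. Model setup

This section fixes the setting, which is that of the convergence analysis in [18, Section 4]. We introduce the PDE in Subsection 2.1, the observations in Subsection 2.2 and the random field in Subsection 2.3. Constants hidden in $\lesssim$ never depend on the level, the truncation number, the tolerance or the realisation of the field.

### 2.1. Forward problem

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope, and let $V=H_0^1(D)^d$. Let $\mathbb AX=\tilde\lambda\operatorname{tr}(X)I+\tilde\mu(X+X^T)$ be the elasticity tensor for unit Young's modulus and a fixed Poisson ratio in $(-1,\frac12)$. Given a continuous modulus $a>0$ on $\overline D$ and a load $f\in L^2(D)^d$, the displacement $u\in V$ solves
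$$B_a(u,v):=\int_Da\,\mathbb A\nabla u:\nabla v=\langle f,v\rangle\qquad\text{for all }v\in V. \tag{2.1}$$
By Korn's inequality,
$$(\min a)\|v\|_{H^1}^2\lesssim B_a(v,v)\lesssim(\max a)\|v\|_{H^1}^2 . \tag{2.2}$$

On level $\ell\ge0$ we use a first-order finite element space $V_\ell\subset V$. Its mesh is shape-regular and quasi-uniform, with $R_\ell=s^\ell R_0$ elements for some $s>1$.

### 2.2. High-resolution observations

The vector $F\in\mathbb R^N$ and the scalar $Q$ are functionals of $u$. The number $N$ is large but finite. As in [18, Remark 3.1], level $\ell$ uses $N_\ell$ observations, and all $N$ are used from some fixed level $\ell_*$ onwards, while the discretisation continues to be refined.

### 2.3. Karhunen–Loève representation

Let $g$ be a Gaussian field with constant mean $g_0$, covariance kernel $C$ and covariance operator $T$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $T$, with $L^2$-orthonormal eigenfunctions $b_m$. We write
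$$g_M=g_0+\sum_{m\le M}\sqrt{\lambda_m}\,\xi_mb_m,\qquad g_\infty=g .$$
Under the prior $\rho_0$, the entries of $\vartheta=(\xi_m)$ are independent standard normal variables. The symbols $\mathbb E$, $\|\cdot\|_p$ and $L^p(X)$ refer to $\rho_0$. The modulus is $a=\psi(g)$, and we assume the following.

- **B1.** $T:L^2(D)\to H^k(D)$ is bounded for some $k>d$. If $k<d+1$, then $C$ is also Lipschitz.
- **B2.** $\psi:\mathbb R\to\mathbb R$ is Lipschitz, and $\psi(z)\gtrsim e^{-|z|}$.

These assumptions cover the setting of [18]. There $C\in H^k(D)\otimes L^2(D)$ with $k\ge3$, which gives the boundedness of $T$ by Cauchy–Schwarz, and $k>d$ is needed for the rates to be positive. The Lipschitz clause is then void for $d\le2$. For $d=3$ it follows from the continuous differentiability of $C$ assumed in [18, Lemma 4.2]. Matérn kernels with $\nu\ge\frac12$ satisfy B1 with $k=2\nu+d$, since their Fourier transform is a multiple of $(c+|\omega|^2)^{-k/2}$.

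The transformation in [18] is $\psi(z)=\varphi e^z/(1+e^z)+\tilde a(z)$, with $\varphi>0$ and $\tilde a$ positive and Lipschitz. It satisfies B2.

We write $u^M$ for the solution of (2.1) with modulus $a_M=\psi(g_M)$. Given truncation numbers $M_\ell\uparrow\infty$, we write $u_\ell\in V_\ell$ for the Galerkin approximation of $u^{M_\ell}$.

## 3. Multilevel Markov chain Monte Carlo with level-dependent data

We define the estimator in Subsection 3.1 and the likelihoods in Subsection 3.2. Earlier proofs are discussed in Subsection 3.3.

### 3.1. Multilevel MCMC

Let $Q_\ell$ be the quantity of interest computed from $u_\ell$, and let $\mathcal L_\ell$ be the likelihood on level $\ell$. Both depend only on the first $M_\ell$ modes. The posterior $\nu^\ell$ on these modes has density $\mathcal L_\ell/Z_\ell$ with respect to the prior, where $Z_\ell=\mathbb E[\mathcal L_\ell]$.

For $\ell\ge1$, split the current state as $\theta=[\theta^C,\theta^F]$, with $\theta^C$ holding the first $M_{\ell-1}$ modes. One step of the chain of [5] draws $\Theta\sim\nu^{\ell-1}$ and $\zeta\sim\mathcal N(0,I)$, independently of each other and of $\theta$. It proposes
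$$\theta'=\big[\Theta,\ \sqrt{1-\kappa^2}\,\theta^F+\kappa\zeta\big],$$
which is a preconditioned Crank–Nicolson (pCN) move with step $\kappa\in[0,1]$ in the fine modes. The next state $\theta^+$ equals $\theta'$ with probability
$$\min\left\{1,\frac{\mathcal L_\ell(\theta')\,\mathcal L_{\ell-1}(\theta)}{\mathcal L_\ell(\theta)\,\mathcal L_{\ell-1}(\theta')}\right\}, \tag{3.1}$$
and equals $\theta$ otherwise.

Set $Y_\ell=Q_\ell(\theta^+)-Q_{\ell-1}(\Theta)$, and let $\nu^{\ell,\ell-1}$ be the law of $(\theta^+,\Theta)$ when $\theta\sim\nu^\ell$. Since (3.1) is the Metropolis–Hastings probability, the marginals of this law are $\nu^\ell$ and $\nu^{\ell-1}$. Level $0$ uses an ordinary pCN chain, with $Y_0=Q_0$ and $\nu^{0,-1}=\nu^0$.

Let $\widehat Y_\ell$ be the average of $n_\ell$ samples of $Y_\ell$ after burn-in, each of cost $\mathcal C_\ell$. The estimator and its cost are
$$\widehat Q=\sum_{\ell=0}^L\widehat Y_\ell,\qquad \mathcal C(\widehat Q)=\sum_{\ell=0}^Ln_\ell\,\mathcal C_\ell .$$
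As in the analyses of [5, 18], the coarse draws are independent. Their approximation by subsampling is studied in [10].

### 3.2. Level-dependent likelihoods

Let $F_\ell\in\mathbb R^{N_\ell}$ contain the observation functionals retained on level $\ell$, evaluated at $u_\ell$. Let $W_\ell:\mathbb R^N\to\mathbb R^{N_\ell}$ be any map, equal to the identity for $\ell\ge\ell_*$. Given fidelities $\sigma_F^2$ and $\sigma_{F,\ell}^2$, put $\mu=(N\sigma_F^2)^{-1}$ and $\mu_\ell=(N_\ell\sigma_{F,\ell}^2)^{-1}$. The scaled likelihoods of [18] are
$$\mathcal L=\exp\Big(-\frac\mu2|u^{\rm obs}-F|^2\Big),\qquad \mathcal L_\ell=\exp\Big(-\frac{\mu_\ell}2|W_\ell(u^{\rm obs})-F_\ell|^2\Big).$$
Both take values in $(0,1]$. The target $\rho$ has density $\mathcal L/\mathbb E[\mathcal L]$ with respect to the prior.

### 3.3. Comparison to earlier proofs

For the forward error, [18] combines bounds on individual eigenfunctions, three assumptions on the eigenpairs, four propositions of [3], and finite element theory developed for scalar equations [16]. For the bias and variance it adapts [5, Lemmas 4.5–4.8], using the Hellinger distance, an expansion of the squared misfits and an assumption A3 on the maps $W_\ell$. The cost bound is then quoted from [5, Theorem 3.4].

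Our proof needs no assumptions on individual eigenpairs, no upper bound on $\tilde a$, no Hellinger distance and no assumption A3. The later analyses have other hypotheses. In [11], independence proposals are treated under conditions on their tails. In [4], one logarithm is removed from the cost in all three regimes, assuming that covariances between levels decay geometrically.

Several of our tools are borrowed:

- The sample allocation in Theorem 4.4 is the one used for multilevel collocation in [15, Theorem 4.2]. We transfer it to dependent Markov chains and treat the rounding once for all regimes.
- Reading an embedding as a bound on a weighted sum of squared eigenfunctions comes from kernel theory [13]. Interpolation is applied to single eigenfunctions in [2].
- Kolmogorov's and Fernique's arguments are applied to KL expansions in [3], and duality is used for random coefficients in [16].
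- The bias estimate is a standard perturbation argument [14]. The split into accepted and rejected moves is from [5], and we write it in the symmetric form of [17].

## 4. Convergence analysis

We bound the forward error in Subsection 4.1. In Subsection 4.2 we prove the cost theorem and verify its bias and variance assumptions. Throughout, $\delta>0$ is any number for which both rates
$$\alpha_\delta=\frac1d-\delta,\qquad\alpha'_\delta=\frac12\Big(\frac kd-1\Big)-\delta$$
are positive. We abbreviate
$$e_\ell=R_\ell^{-\alpha_\delta}+M_\ell^{-\alpha_\delta'} .$$

### 4.1. Strong convergence of the PDE solution

Besides the extension, embedding and interpolation theorems for Sobolev spaces, we use four classical facts. In them $0<\tau<\frac12$, and $C^r$ denotes the Hölder space on $\overline D$.

- **F1** [7]. If the supremum $S$ of the absolute values of countably many jointly Gaussian variables is almost surely finite, then $\mathbb E[e^{pS}]<\infty$ for all $p$.
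- **F2** [9, Section 1.4]. Differentiation maps $H^\tau(D)$ boundedly into $H^{\tau-1}(D)$. For $\tau<r<1$, $\|cv\|_{H^\tau}\lesssim\|c\|_{C^r}\|v\|_{H^\tau}$.
- **F3** [1, 12]. The constant-coefficient operator $-\operatorname{div}\mathbb A\nabla$ is an isomorphism from $V\cap H^{1+\tau}$ onto $H^{\tau-1}$.
- **F4** [6]. For $v\in V\cap H^{1+\tau}$, $\inf_{v_\ell\in V_\ell}\|v-v_\ell\|_{H^1}\lesssim R_\ell^{-\tau/d}\|v\|_{H^{1+\tau}}$.

#### 4.1.1. Technical lemmas

The first lemma contains all that we need about the Gaussian field.

**Lemma 4.1.** *Assume B1, and let $1\le p<\infty$ and $0<t<\frac12$. Then*
$$\|g-g_M\|_{L^p(C^0)}\lesssim M^{-\alpha'_\delta},\qquad\sup_{M\le\infty}\mathbb E\big[\exp(p\|g_M\|_{C^t})\big]<\infty .$$

*Proof.* Extending functions to a torus and truncating their Fourier series gives operators $P_m$ of rank less than $m$ with $\|v-P_mv\|_{L^2}\lesssim m^{-k/d}\|v\|_{H^k}$. Hence
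$$\lambda_m\le\|T-P_mT\|_{L^2\to L^2}\lesssim m^{-k/d}.$$

Let $0<r<\min\{1,\frac{k-d}2\}$. A finite sum $v=\sum c_mb_m$ satisfies $\|v\|_{L^2}^2=\sum c_m^2$. Since $v=T\sum\lambda_m^{-1}c_mb_m$, it also satisfies $\|v\|_{H^k}^2\lesssim\sum\lambda_m^{-2}c_m^2$. Sobolev embedding and interpolation between these two bounds give
$$\|v\|_{C^r}^2\lesssim\|v\|_{H^{d/2+r}}^2\lesssim\sum\lambda_m^{-(d+2r)/k}c_m^2 .$$
As $d+2r<k$, it follows that
$$\Big\|\sum_{m>M}\sqrt{\lambda_m}\,c_mb_m\Big\|_{C^r}\lesssim E_M\|c\|_{\ell^2},\qquad E_M=(M+1)^{-(k-d-2r)/(2d)} .$$
Fix $x,y\in D$ and take the supremum over finitely supported unit vectors $c$. This yields
$$\sum_{m>M}\lambda_mb_m(x)^2\lesssim E_M^2,\qquad\sum_{m>M}\lambda_m\big(b_m(x)-b_m(y)\big)^2\lesssim E_M^2|x-y|^{2r}.$$

These sums bound the variances of the values and increments of the centred Gaussian field $X=g_{M'}-g_M$, for any $M'>M$. Let $0<r''<r'<r$. We may increase $p$ so that $W^{r',p}\subset C^{r''}$. Then
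$$\mathbb E\|X\|_{C^{r''}}^p\lesssim\int_D\mathbb E|X(x)|^p\,dx+\iint_{D^2}\frac{\mathbb E|X(x)-X(y)|^p}{|x-y|^{d+r'p}}\,dx\,dy\lesssim E_M^p . \tag{4.1}$$
So $(g_M)$ is Cauchy in $L^p(C^{r''})$, and (4.1) also holds for $X=g-g_M$. Taking $r=d\delta$ proves the first claim.

Next, $g\in C^t$ almost surely. If $k\ge d+1$, this is (4.1) with $M=0$ and $r''=t<r<\frac12$. Otherwise $C$ is Lipschitz, so $\mathbb E|g(x)-g(y)|^2\lesssim|x-y|$, and the computation (4.1) applies to $g-g_0$ with $r=\frac12$. Since $g_M=\mathbb E[g\mid\xi_1,\dots,\xi_M]$, Jensen's inequality and F1 give
$$\mathbb E\big[\exp(p\|g_M\|_{C^t})\big]\le\mathbb E\big[\exp(p\|g\|_{C^t})\big]<\infty.\qquad\square$$

*Remark.* In [18, Lemma 4.2] it is claimed that finite smoothness of $C$ implies $\|b_m\|_{L^\infty}\lesssim\lambda_m^{-q}$ for every $q>0$. This is false in general. Let the $b_m$ be normalised rescalings of one smooth bump, with disjoint supports of diameter proportional to $2^{-m}$, and let $\lambda_m=2^{-jm}$. For large $j$ the kernel $\sum\lambda_mb_m\otimes b_m$ has any prescribed finite smoothness, yet $\|b_m\|_{L^\infty}$ is a constant multiple of $\lambda_m^{-d/(2j)}$. Lemma 4.1 shows that the truncation rate of [18] is nevertheless correct.

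The second lemma is the elasticity counterpart of the scalar regularity theory that [18] quotes.

**Lemma 4.2.** *Let $0<\tau<t<\frac12$, let $a\in C^t$ be positive, and put $K(a)=\|a\|_{C^t}+1/\min a$. There is a $q=q(\tau,t)$ such that, for every $f\in H^{\tau-1}$, the solution of (2.1) satisfies*
$$\|u\|_{H^{1+\tau}}\lesssim K(a)^q\|f\|_{H^{\tau-1}} .$$

*Proof.* Write $K=K(a)$ and fix $r\in(\tau,t)$. Extend $a$ to $\mathbb R^d$ with the same bounds and Hölder constant, and let $\bar a$ be its mollification at scale $h\le1$. Then
$$\bar a\ge K^{-1},\qquad\|\bar a\|_{C^2}\lesssim Kh^{-2},\qquad\|1/\bar a\|_{C^r}\lesssim K^3,\qquad\|a-\bar a\|_{C^r}\lesssim Kh^{t-r}.$$
Thus $c=a/\bar a$ satisfies $\|c-1\|_{C^r}\lesssim K^4h^{t-r}$. Take $h^{t-r}$ to be a small fixed multiple of $K^{-4}$. By F2, F3 and a Neumann series, $-\operatorname{div}(c\,\mathbb A\nabla\,\cdot)$ is then an isomorphism from $V\cap H^{1+\tau}$ onto $H^{\tau-1}$, with inverse bounded independently of $a$.

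By the product rule, $\bar au$ solves
$$-\operatorname{div}\big(c\,\mathbb A\nabla(\bar au)\big)=f-\operatorname{div}\big(c\,\mathbb A(u\otimes\nabla\bar a)\big),$$
and by (2.2) it is the only solution in $V$ for this right-hand side. Using F2 again,
$$\|\bar au\|_{H^{1+\tau}}\lesssim\|f\|_{H^{\tau-1}}+\|\bar a\|_{C^2}\|u\|_{H^1}.$$
Finally, $\|u\|_{H^1}\lesssim K\|f\|_{H^{\tau-1}}$ and $\|u\|_{H^{1+\tau}}\lesssim\|1/\bar a\|_{C^2}\|\bar au\|_{H^{1+\tau}}$. Both $C^2$ norms are bounded by a multiple of a power of $K$. $\square$

#### 4.1.2. Truncation and discretisation error

**Theorem 4.3.** *Assume B1 and B2. Let $1\le p<\infty$, and let $G$ be a bounded linear functional on $H^{1/2}(D)^d$. Then $\|G(u)\|_p<\infty$, and*
$$\|u-u^M\|_{L^p(H^1)}\lesssim M^{-\alpha'_\delta},\qquad\|G(u)-G(u_\ell)\|_p\lesssim e_\ell .$$

*Proof.* Let $\tau=d\alpha_\delta/2$, fix $t\in(\tau,\frac12)$, and put $K_M=K(a_M)$. By B2, $K_M\lesssim\exp\|g_M\|_{C^t}$. By Lemma 4.1, every moment of $K_M$ is therefore bounded uniformly in $M\le\infty$. In particular, $|G(u)|\lesssim\|u\|_{H^1}\lesssim K_\infty$ has all moments.

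Testing the identity $B_{a_M}(u-u^M,v)=B_{a_M-a}(u,v)$ with $v=u-u^M$ gives
$$\|u-u^M\|_{H^1}\lesssim K_MK_\infty\|g-g_M\|_{C^0}.$$
Hölder's inequality and Lemma 4.1 prove the first estimate.

Now let $M=M_\ell$. Let $z\in V$ solve $B_{a_M}(v,z)=G(v)$ for all $v\in V$, and let $z_\ell$ be its Galerkin approximation. Both $f$ and $G$ lie in $H^{\tau-1}$, because $1-\tau>\frac12$. Galerkin orthogonality, best approximation in the energy norm, F4 and Lemma 4.2 give
$$|G(u^M-u_\ell)|=|B_{a_M}(u^M-u_\ell,z-z_\ell)|\lesssim K_M^{1+2q}R_\ell^{-2\tau/d}=K_M^{1+2q}R_\ell^{-\alpha_\delta}.$$
Take $L^p$ norms and add the first estimate. $\square$

### 4.2. Cost of the multilevel MCMC estimator

We first prove the cost bound under abstract assumptions. We then verify the two assumptions that involve the level-dependent data.

#### 4.2.1. Main theorem: cost of the estimator

The hypotheses below are those of [18, Theorem 4.6]. The conclusion there has an additional factor $|\log\varepsilon|$ in the first and third cases. We write $\mathbb E_{\mathbf\Theta}$ for the expectation over all chains, and set $R_{-1}=M_{-1}=1$.

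**Theorem 4.4.** *Let $\alpha,\alpha',\beta,\beta',\gamma>0$ satisfy $\alpha\ge\frac12\min(\beta,\gamma)$, and let $M_\ell\gtrsim R_\ell^{\max\{\alpha/\alpha',\,\beta/\beta'\}}$. Suppose that on every level*

- **M1.** $|\mathbb E_{\nu^\ell}[Q_\ell]-\mathbb E_\rho[Q]|\lesssim R_\ell^{-\alpha}+M_\ell^{-\alpha'}$,
- **M2.** $\mathbb V_{\nu^{\ell,\ell-1}}[Y_\ell]\lesssim R_{\ell-1}^{-\beta}+M_{\ell-1}^{-\beta'}$,
- **M3.** $\mathbb E_{\mathbf\Theta}\big[(\widehat Y_\ell-\mathbb E_{\nu^{\ell,\ell-1}}[Y_\ell])^2\big]\lesssim n_\ell^{-1}\,\mathbb V_{\nu^{\ell,\ell-1}}[Y_\ell]$, *uniformly in $n_\ell$,*
- **M4.** $\mathcal C_\ell\lesssim R_\ell^\gamma$.

*Then for each $0<\varepsilon<e^{-1}$ there are $L$ and $n_0,\dots,n_L$ such that $\mathbb E_{\mathbf\Theta}[(\widehat Q-\mathbb E_\rho[Q])^2]<\varepsilon^2$ and*
$$\mathcal C(\widehat Q)\lesssim\begin{cases}\varepsilon^{-2}&\text{if }\beta>\gamma,\\ \varepsilon^{-2}|\log\varepsilon|^3&\text{if }\beta=\gamma,\\ \varepsilon^{-2-(\gamma-\beta)/\alpha}&\text{if }\beta<\gamma.\end{cases}$$

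*Proof.* By the condition on $M_\ell$, the bounds in M1 and M2 are $\lesssim R_\ell^{-\alpha}$ and $\lesssim R_\ell^{-\beta}$. The means of the $Y_\ell$ telescope to $\mathbb E_{\nu^L}[Q_L]$. The triangle inequality in $L^2$ therefore gives, for some constant $c$,
$$\mathbb E_{\mathbf\Theta}\big[(\widehat Q-\mathbb E_\rho[Q])^2\big]^{1/2}\le cR_L^{-\alpha}+\sum_{\ell=0}^Lc\,(n_\ell R_\ell^\beta)^{-1/2}. \tag{4.2}$$
Let $L$ be the first level with $cR_L^{-\alpha}<\varepsilon/2$, so that $R_L\lesssim\varepsilon^{-1/\alpha}$. Put
$$w_\ell=R_\ell^{(\gamma-\beta)/3},\qquad S=\sum_{\ell=0}^Lw_\ell,\qquad n_\ell=\Big\lceil\Big(\frac{2cS}{\varepsilon w_\ell}\Big)^2R_\ell^{-\beta}\Big\rceil .$$
The $\ell$-th summand in (4.2) is at most $\varepsilon w_\ell/(2S)$, so the error is less than $\varepsilon$. By M4,
$$\mathcal C(\widehat Q)\lesssim\sum_{\ell=0}^L\big(\varepsilon^{-2}S^2w_\ell+R_\ell^\gamma\big)\lesssim\varepsilon^{-2}S^3+R_L^\gamma\lesssim\varepsilon^{-2}S^3 .$$
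The last step uses $R_L^\gamma=R_L^{\min(\beta,\gamma)}\max\{1,w_L^3\}\lesssim R_L^{2\alpha}S^3$.

The geometric sum $S$ is bounded if $\beta>\gamma$. It equals $L+1\lesssim|\log\varepsilon|$ if $\beta=\gamma$. It is $\lesssim w_L\lesssim\varepsilon^{-(\gamma-\beta)/(3\alpha)}$ if $\beta<\gamma$. $\square$

#### 4.2.2. Verification of the bias and variance assumptions

From now on we assume B1, B2 and the following two conditions. They are implied by the conditions of the same name in [18].

- **A1.** $Q$ and the components of $F$ are linear functionals of $u$ that are bounded on $H^{1/2}(D)^d$.
- **A2.** $|\mu_\ell-\mu|\lesssim e_\ell$ for $\ell\ge\ell_*$.

**Lemma 4.5.** *We have*
$$\|Q_\ell-Q\|_4+\|\mathcal L_\ell-\mathcal L\|_2\lesssim e_\ell,\qquad\|Q_\ell\|_4\lesssim1,\qquad Z_\ell\gtrsim1 .$$

*Proof.* The claims on $Q_\ell$ follow from Theorem 4.3. The function $x\mapsto e^{-|x|^2/2}$ is $1$-Lipschitz, so for $\ell\ge\ell_*$,
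$$|\mathcal L_\ell-\mathcal L|\le\sqrt{\mu_\ell}\,|F_\ell-F|+|\sqrt{\mu_\ell}-\sqrt\mu|\,|u^{\rm obs}-F| .$$
Since $|\sqrt{\mu_\ell}-\sqrt\mu|\le|\mu_\ell-\mu|/\sqrt\mu$, Theorem 4.3 and A2 bound the $L^2$ norm of this by a multiple of $e_\ell$. For $\ell<\ell_*$ we have $|\mathcal L_\ell-\mathcal L|\le1\le e_\ell/e_{\ell_*}$. Finally, each $Z_\ell$ is positive, and $Z_\ell\to\mathbb E[\mathcal L]>0$. $\square$

Assumptions M1 and M2 now follow from one identity each.

**Proposition 4.6.** *Assumption M1 holds with $\alpha=\alpha_\delta$ and $\alpha'=\alpha'_\delta$.*

*Proof.* Let $\bar Q=\mathbb E_\rho[Q]$. Since $\mathbb E[\mathcal L(Q-\bar Q)]=0$,
$$Z_\ell\big(\mathbb E_{\nu^\ell}[Q_\ell]-\bar Q\big)=\mathbb E\big[\mathcal L_\ell(Q_\ell-Q)\big]+\mathbb E\big[(\mathcal L_\ell-\mathcal L)(Q-\bar Q)\big].$$
By Cauchy–Schwarz and Lemma 4.5, both terms are $\lesssim e_\ell$ in absolute value, and $Z_\ell\gtrsim1$. $\square$

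**Proposition 4.7.** *Assumption M2 holds with $\beta=\alpha_\delta$ and $\beta'=\alpha'_\delta$.*

*Proof.* For $\ell=0$ the claim is that $Q_0$ has finite variance, which follows from Lemma 4.5. Let $\ell\ge1$. A prime on a function denotes evaluation at $\theta'$, and unprimed functions are evaluated at $\theta$. Put
$$\pi=\mathcal L_\ell\,\mathcal L_{\ell-1}',\qquad\pi'=\mathcal L_\ell'\,\mathcal L_{\ell-1},\qquad\Delta=\mathcal L_\ell-\mathcal L_{\ell-1}.$$
Let $P$ be the law that $(\theta,\theta')$ would have if $\theta$ and $\Theta$ were drawn from the prior. The pCN move preserves the standard normal law, so both marginals of $P$ equal the prior.

The actual law of $(\theta,\theta')$ has density $\pi/(Z_\ell Z_{\ell-1})$ with respect to $P$, and the acceptance probability (3.1) is $\min\{1,\pi'/\pi\}$. Separating accepted and rejected moves gives
$$Z_\ell Z_{\ell-1}\,\mathbb E_{\nu^{\ell,\ell-1}}[Y_\ell^2]=\mathbb E_P\Big[\min\{\pi,\pi'\}\,(Q_\ell'-Q_{\ell-1}')^2+(\pi-\pi')_+\,(Q_\ell-Q_{\ell-1}')^2\Big].$$
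Here $\min\{\pi,\pi'\}\le1$, and
$$\pi-\pi'=\Delta\,\mathcal L'_{\ell-1}-\Delta'\,\mathcal L_{\ell-1}\le|\Delta|+|\Delta'| .$$
By Cauchy–Schwarz and Lemma 4.5,
$$\mathbb V_{\nu^{\ell,\ell-1}}[Y_\ell]\lesssim\|Q_\ell-Q_{\ell-1}\|_2^2+2\|\Delta\|_2\big(\|Q_\ell\|_4+\|Q_{\ell-1}\|_4\big)^2\lesssim e_{\ell-1}.\qquad\square$$

These are the rates of [18, Propositions 4.7 and 4.8]. Inserting them into Theorem 4.4 completes the proof of the main result.

**Corollary 4.8.** *Assume B1, B2, A1, A2, M3 and M4, and let $M_\ell\gtrsim R_\ell^{\alpha_\delta/\alpha'_\delta}$. Then the estimator with level-dependent data satisfies the conclusion of Theorem 4.4 with $\alpha=\beta=\frac1d-\delta$.*

*Remark.* Our constants depend on the data and on $\ell_*$. The dependence on $\ell_*$ is unavoidable under the hypotheses of [18], including its assumption A3.

To see this, take $N_\ell=2^{\min(\ell,\ell_*)}$, $s=2^d$ and $\sigma_{F,\ell}=\sigma_F=1$. Let each component of $F$ equal a nonconstant $Q$, and let $W_\ell$ select observations. Let the data be $0$ on the half retained on level $\ell_*-1$ and $1$ on the other half. Then A1–A3 of [18] hold uniformly in $\ell_*$, but
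$$\mathcal L_{\ell_*-1}=e^{-Q_{\ell_*-1}^2/2},\qquad\mathcal L\propto e^{Q/2}e^{-Q^2/2}.$$
The factor $e^{Q/2}$ strictly increases the mean of $Q$. The bias on level $\ell_*-1$ therefore has a nonzero limit as $\ell_*\to\infty$.

## 5. Conclusion

We have proved the cost theorem of [18], with its bias and variance rates, from classical facts of analysis. Once the forward error is known, the argument consists of a Lipschitz bound for the likelihood, two identities and the triangle inequality. It allows arbitrary weighting of the data on coarse levels and saves a logarithm whenever $\beta\ne\gamma$.

The scope is that of the original analysis. The mixing assumption M3 and the cost assumption M4 remain hypotheses of the theorem. The mixed boundary conditions and point observations in the experiments of [18] lie outside both that analysis and this one.

## References

[1] M. S. Agranovich, *To the theory of the Dirichlet and Neumann problems for strongly elliptic systems in Lipschitz domains*, Funct. Anal. Appl. 41 (2007).

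[2] M. Bachmayr, A. Cohen and G. Migliorati, *Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients*, J. Fourier Anal. Appl. 24 (2018).

[3] J. Charrier, *Strong and weak error estimates for elliptic partial differential equations with random coefficients*, SIAM J. Numer. Anal. 50 (2012).

[4] T. Cui, G. Detommaso and R. Scheichl, *Multilevel dimension-independent likelihood-informed MCMC for large-scale inverse problems*, arXiv:1910.12431.

[5] T. J. Dodwell, C. Ketelsen, R. Scheichl and A. L. Teckentrup, *A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow*, SIAM/ASA J. Uncertain. Quantif. 3 (2015).

[6] A. Ern and J.-L. Guermond, *Finite element quasi-interpolation and best approximation*, ESAIM Math. Model. Numer. Anal. 51 (2017).

[7] X. Fernique, *Intégrabilité des vecteurs gaussiens*, C. R. Acad. Sci. Paris Sér. A 270 (1970).

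[8] M. B. Giles, *Multilevel Monte Carlo methods*, Acta Numer. 24 (2015).

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[10] L. Guilliams, P. Vanmechelen and G. Samaey, *Efficient subsampling-rate selection for practical multilevel Markov chain Monte Carlo*, arXiv:2610.07956.

[11] J. P. Madrigal-Cianci, F. Nobile and R. Tempone, *Analysis of a class of multi-level Markov chain Monte Carlo algorithms based on independent Metropolis–Hastings*, arXiv:2105.02035.

[12] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).

[13] I. Steinwart and C. Scovel, *Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs*, Constr. Approx. 35 (2012).

[14] A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer. 19 (2010).

[15] A. L. Teckentrup, P. Jantsch, C. G. Webster and M. Gunzburger, *A multilevel stochastic collocation method for partial differential equations with random input data*, arXiv:1404.2647.

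[16] A. L. Teckentrup, R. Scheichl, M. B. Giles and E. Ullmann, *Further analysis of multilevel Monte Carlo methods for elliptic PDEs with random coefficients*, Numer. Math. 125 (2013).

[17] L. Tierney, *A note on Metropolis–Hastings kernels for general state spaces*, Ann. Appl. Probab. 8 (1998).

[18] P. Vanmechelen, G. Lombaert and G. Samaey, *Multilevel Markov chain Monte Carlo with likelihood scaling for Bayesian inversion with high-resolution observations*, arXiv:2401.15978, revised version of November 2024.
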